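\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Esp}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\Large\sc Limit laws of sample quantiles for functionals of long-memory Gaussian sequences whose correlation is regularly varying in modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\small\begin{minipage}{12.5cm}
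Let $Y$ be a stationary Gaussian sequence whose correlation has a regularly varying modulus, of index $-\alpha$, and arbitrary signs. Consider a quantile of $g(Y)$ at which the distribution function has a positive derivative and the Hermite rank $\tau$ satisfies $\alpha\tau<1$. We show that the sequential sample quantile, with its usual normalization, converges in finite-dimensional distributions if and only if the signs (at even lags, when $\tau$ is even) have a Ces\`aro mean, and we identify the limit. If $\tau\ge3$ or $\alpha<1/4$, the only possible nonzero limit is the Hermite process. Convergence can fail for every $\alpha\in(0,1)$. For fields on $\ZZ^3$ with $4/3<\alpha<3/2$, rank two can give a normal limit.
\end{minipage}}
\end{center}

\section{Introduction}

This paper is about the limit laws of a sample quantile under long memory, when the size of the correlations is prescribed and their signs are not. We begin with some notation. Let $(Y_i)_{i\ge1}$ be a centered stationary Gaussian sequence with variance $1$ and correlation function $\rho$, and let $g$ be a measurable function. We write $F$ for the distribution function of $g(Y_1)$ and $\xi$ for its quantile of order $p\in(0,1)$. The empirical distribution function of $g(Y_1),\dots,g(Y_n)$ is $\widehat F_n$, and the sample quantile is $\widehat\xi_n=\inf\{x:\widehat F_n(x)\ge p\}$.

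For independent observations, Bahadur (1966) approximated $\widehat\xi_n-\xi$ by $(p-\widehat F_n(\xi))/F'(\xi)$, and Ghosh (1971) showed that one derivative of $F$ is enough for an approximation in probability. Coeurjolly (2008a) extended Ghosh's theorem to the present model, under a local smoothness condition on $g$ and the hypothesis $|\rho(k)|\sim k^{-\alpha}$. The limit law of $\widehat\xi_n$ is thereby reduced to that of $\sum_{i\le n}H_\tau(Y_i)$, where $H_\tau$ is a Hermite polynomial. When $\alpha\tau>1$ this sum is asymptotically normal by the theorem of Breuer and Major (1983), whose hypothesis involves only $|\rho|$. When $\alpha\tau<1$, Corollary 2(ii) of Coeurjolly (2008a) states that the limit is a Hermite law. However, the non-central limit theorems of Taqqu (1975, 1979), Dobrushin and Major (1979) and Dehling and Taqqu (1989) identify the limit by assuming that $\rho$ itself is regularly varying.

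The weaker hypothesis is the natural one for even functionals, such as $g(t)=|t|$, which Coeurjolly (2008b) uses to estimate the Hurst exponent. The law of $(g(Y_1),g(Y_{1+k}))$ then depends only on $|\rho(k)|$. More generally, if a functional of even Hermite rank has long memory in the usual sense of a regularly varying covariance, what follows is the regular variation of $|\rho|$. Oscillating correlations are known to produce other limits; see Rosenblatt (1981) and Ivanov et al.\ (2013) for cyclical long memory, and Maini and Nourdin (2024) for random waves. In those models, however, the modulus oscillates too. To our knowledge, the limits that can occur when $|\rho|$ is regularly varying have not been determined.

For $\alpha\tau<1$ we give a necessary and sufficient condition for the convergence of the sequential sample quantile, namely that the signs of $\rho$ have a mean $\theta$, and we compute the limit in terms of $\theta$. Positive definiteness restricts $\theta$ severely. If $\alpha<1/3$ then $\theta\in\{0,1\}$, and if $\alpha<1/4$ and $\tau$ is even then $\theta=1$. Thus for every $\tau\ge3$ the Hermite process is the only possible nonzero limit. On the other hand the mean need not exist, whatever $\alpha\in(0,1)$, so the corollary quoted above requires an additional hypothesis. One question is left open: which $\theta$ actually occur when $\tau=1$ and $1/3\le\alpha\le1/2$, or when $\tau=2$ and $1/4\le\alpha<1/2$. We show that rank two is a real exception for fields on $\ZZ^3$.

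The main step is a symmetry argument. The variance of $\sum H_\tau(Y_i)$ is the mass of a symmetric measure on $\tau$-tuples of frequencies. Since $\rho^2$ does not oscillate, the sum of the first two frequencies is close to $0$ modulo $2\pi$. So is the sum of any two, and for $\tau\ge3$ this forces all of them to be close to $0$ or all to be close to $\pi$. Positivity of entrywise products is used in a related way by Jin, Milojevi\'c, Tomon and Zhang (2025), where the exponent $1/4$ governs the structure of graphs whose least eigenvalue is small in modulus. We do not use their results.

Section~\ref{sec-result} contains the statements and Section~\ref{sec-proofs} the proofs.

\section{Main results}\label{sec-result}

We assume that, as $k\to+\infty$,
\begin{equation}\label{hyp}
|\rho(k)|\sim a_k:=k^{-\alpha}L(k),\qquad 0<\alpha<1,
\end{equation}
where $L$ is positive and slowly varying. We put $\eps_k=\sign\rho(k)$. The only condition on $g$ is the following.

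\medskip\noindent
\textbf{Assumption G:} $F$ is differentiable at $\xi$, and $f:=F'(\xi)>0$.

\medskip
The Hermite polynomials are normalized by $\Esp H_j(Y_1)^2=j!$. The Hermite rank $\tau\ge1$ at the quantile is defined by
$$
\one_{\{g\le\xi\}}-p=\sum_{j\ge\tau}\frac{c_j}{j!}H_j,\qquad c_\tau\ne0 .
$$
Coeurjolly (2008a) works with the smallest rank in a neighborhood of $\xi$. The two ranks agree, for instance, for $g(t)=t$ and $g(t)=|t|$. The sequential sample quantile is
$$
Q_n(t)=-\frac{\tau!\,f}{c_\tau}\;\frac{\lfloor nt\rfloor}{n\,a_n^{\tau/2}}\,\big(\widehat\xi_{\lfloor nt\rfloor}-\xi\big),\qquad t>0,
$$
with $Q_n(t)=0$ if $nt<1$. Convergence of processes always means convergence of finite-dimensional distributions.

Call an even measurable function $m:\RR\to[-1,1]$ \emph{admissible} if $m(t)|t|^{-\alpha}$ is the Fourier transform $\int e^{itx}G_m(dx)$ of a positive tempered measure $G_m$. This measure has no atoms, because its transform tends to $0$ at infinity. Functions that agree almost everywhere are identified. For an integer $q\ge1$ with $q\alpha<1$, let
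$$
Z_{q,m}(t)=\int'_{\RR^q}D_t(x_1+\dots+x_q)\,W_m(dx_1)\cdots W_m(dx_q),\qquad D_t(x)=\frac{e^{itx}-1}{ix}.
$$
This is the multiple Wiener--It\^o integral with respect to a Hermitian Gaussian measure $W_m$ with control measure $G_m$; it exists by Lemma~\ref{lem-mom}. The process $Z_q:=Z_{q,1}$ is the Hermite process. Finally, put
$$
\theta_n=\frac1n\sum_{k=1}^n\eps_k\quad\text{if $\tau$ is odd},\qquad\qquad
\theta_n=\frac1n\sum_{k=1}^n\eps_{2k}\quad\text{if $\tau$ is even}.
$$

\begin{theorem}\label{main}
Assume \eqref{hyp}, Assumption G and $\alpha\tau<1$.
\begin{itemize}
\item[(i)] The process $Q_n$ converges if and only if $\theta_n$ has a limit $\theta$. In that case $\theta\in[0,1]$ and the limit is
$$
\theta^{\tau/2}Z_\tau\quad\text{if }\tau\ne2,\qquad\qquad \theta Z_2+\sqrt{1-\theta^2}\,B\quad\text{if }\tau=2,
$$
where $B$ is a fractional Brownian motion independent of $Z_2$ and with the same covariance.
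\item[(ii)] Suppose that $\theta$ exists. If $\alpha<1/3$, then $\theta\in\{0,1\}$. If $\alpha<1/4$ and $\tau$ is even, then $\theta=1$. Hence, if $\tau\ge3$ or $\alpha<1/4$, the limit is $Z_\tau$ for even $\tau$, and is $Z_\tau$ or $0$ for odd $\tau$.
\item[(iii)] $Q_n(1)$ converges in distribution to $Z_\tau(1)$ if and only if $\theta_n\to1$. If $\tau$ is not a multiple of $4$, the convergence of $Q_n(1)$ to any law implies that $\theta_n$ converges.
\end{itemize}
\end{theorem}

Theorem~\ref{main} is deduced from a description of the limits along subsequences. Say that a subsequence has \emph{sign profiles} $m^+$ and $m^-$ if, along it,
$$
\frac1n\sum_{1\le k\le nT}(\pm1)^k\eps_k\longrightarrow\int_0^Tm^\pm(t)\,dt\qquad\text{for all }T>0.
$$
The profiles are extended to $\RR$ as even functions. By weak-$*$ compactness, every subsequence has a further subsequence with sign profiles.

\begin{theorem}\label{profiles}
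Assume \eqref{hyp} and consider a subsequence with sign profiles. Then $m^+$ and $m^-$ are admissible, and
\begin{itemize}
\item[(a)] if $\alpha<1/2$, one of them vanishes identically;
\item[(b)] if $\alpha<1/3$, the other vanishes identically or has modulus $1$ almost everywhere;
\item[(c)] if $\alpha<1/4$, the other has modulus $1$ almost everywhere.
\end{itemize}
Suppose also that Assumption G holds and $\alpha\tau<1$. Put $m=m^+$ if $\tau$ is odd and $m=m^++m^-$ if $\tau$ is even. Along the subsequence, $Q_n$ converges to $Z_{\tau,m}$ if $\tau\ne2$ and to $Z_{2,m}+B_m$ if $\tau=2$. Here $B_m$ is a centered Gaussian process, independent of $Z_{2,m}$, with
$$
\Esp B_m(t)B_m(t')=2\int_0^t\!\!\int_0^{t'}\big(1-m(x-y)^2\big)|x-y|^{-2\alpha}\,dx\,dy .
$$
\end{theorem}

\begin{remark}
Functions of modulus $1$ that converge weakly to a function of modulus $1$ converge in measure on bounded sets. So (c) shows that if \eqref{hyp} holds with $\alpha<1/4$, then $\eps_{k+2}=\eps_k$ outside a set of integers of density zero.
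\end{remark}

The proofs apply to arbitrary partial sums. They give the following statement, in which the only hypothesis bears on the observed series.

\begin{corollary}\label{observed}
Let $Y$ be any centered stationary Gaussian sequence with variance $1$, and let $h$ be centered and square integrable, with Hermite rank $\tau$. Suppose that $\Cov(h(Y_1),h(Y_{1+k}))$ is eventually positive and regularly varying of index $-D$, where $0<D<1$. Put $S_n=\sum_{i\le n}h(Y_i)$, and suppose that the process $S_{\lfloor nt\rfloor}/(\Var S_n)^{1/2}$ converges. If $\tau\ne2$ or $D<1/2$, the limit is a multiple of the Hermite process $Z_\tau$, with $\alpha=D/\tau$. In the remaining case it is a multiple of $\theta Z_2+\sqrt{1-\theta^2}\,B$ for some $\theta\in[0,1]$.
\end{corollary}

The correlations $(\pm1)^k(1+|k|)^{-\alpha}$ realize all the limits listed in the last sentence of Theorem~\ref{main}(ii). The next theorem gives less obvious examples.

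\begin{theorem}\label{examples}
\begin{itemize}
\item[(a)] For each $\alpha\in(0,1)$ there is a stationary Gaussian sequence with $|\rho(k)|=(1+|k|)^{-\alpha}$ such that $Q_n(1)$ has no limit in distribution, for any $g$ and $p$ satisfying Assumption G and $\alpha\tau<1$.
\item[(b)] For each $\alpha\in(1/2,1)$ and $\theta\in[0,1]$ there is a stationary Gaussian sequence satisfying \eqref{hyp} for which $n^{-1}\sum_{k\le n}\eps_k\to\theta$.
\item[(c)] For each $\alpha\in(4/3,3/2)$ there are $c>0$ and a standardized stationary Gaussian field $(Y_k)_{k\in\ZZ^3}$, with $|\rho(k)|=c|k|^{-\alpha}$ for all $k\ne0$, that has the following property. If $\widehat\xi_n$ is the sample quantile of order $p$ of $(|Y_k|)_{k\in\{1,\dots,n\}^3}$, then $n^\alpha(\widehat\xi_n-\xi)$ converges to a nondegenerate normal law.
\end{itemize}
\end{theorem}

\begin{remark}
In (c) the rank is $2$ and $2\alpha<3$. With positive correlations of the same asymptotic size, the limit would be non-Gaussian by Dobrushin and Major (1979). We do not know whether a sequence can have $\theta<1$ with $\tau=2$ and $1/4\le\alpha<1/2$. By (c), an argument excluding this on the whole range would have to depend on the dimension. Nor do we know whether the last assertion of Theorem~\ref{main}(iii) holds when $4$ divides $\tau$.
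\end{remark}

\section{Proofs}\label{sec-proofs}

\subsection{Auxiliary lemmas}

The letters $c$ and $C$ denote positive constants that may change from line to line. Let $\TT=\RR/2\pi\ZZ$, and let $\|\lambda\|$ be the distance from $\lambda$ to $0$ in $\TT$. The spectral measure $\mu$, defined by $\rho(k)=\int_\TT e^{ik\lambda}\mu(d\lambda)$, is symmetric and has no atoms.

Let $r_n(t)=\rho(k)/a_n$, where $k$ is the integer nearest to $nt$. The uniform convergence theorem for regularly varying functions and Karamata's theorem give
\begin{equation}\label{strong}
|r_n(t)|\longrightarrow|t|^{-\alpha}\quad\text{in }L^q_{\rm loc}(\RR),\qquad 1\le q<1/\alpha .
\end{equation}
Along a subsequence with sign profiles it follows that $r_n$ converges weakly in $L^1_{\rm loc}$ to $m^+(t)|t|^{-\alpha}$. Replacing $Y_k$ by $(-1)^kY_k$ exchanges $m^+$ and $m^-$ and rotates $\mu$ by $\pi$. We call this operation the \emph{twist}.

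Put
$$
V_n(t)=\frac1{n\,a_n^{\tau/2}}\sum_{i\le nt}H_\tau(Y_i),\qquad\qquad D_{n,t}(\lambda)=\frac1n\sum_{1\le k\le nt}e^{ik\lambda}.
$$
For even $\tau$, the twist does not change $V_n$. We shall use that $|D_{n,t}|\le t$, that $D_{n,t}(x/n)\to D_t(x)$ locally uniformly, that $|D_{n,t}(\lambda)|\ge t/2$ when $\|\lambda\|\le2/(nt)$ and $n$ is large, and that
\begin{equation}\label{fejer}
|D_{n,t}(\lambda)|^2=\frac1{n^2}\sum_{k\in\ZZ}(\lfloor nt\rfloor-|k|)_+\,e^{ik\lambda}.
\end{equation}

The first lemma follows the scheme of Ghosh (1971) and Coeurjolly (2008a). We give the proof because we need it for the rank at $\xi$ and for measurable $g$.

\begin{lemma}\label{lem-bah}
Under \eqref{hyp}, Assumption G and $\alpha\tau<1$, we have $Q_n(t)-V_n(t)\to0$ in probability for each $t>0$.
\end{lemma}

\begin{proof}
By regular variation it is enough to take $t=1$. Let $y_n=a_n^{\tau/2}$ and $W_n=(p-\widehat F_n(\xi))/(fy_n)$. A square integrable function of rank larger than $\tau$ has partial sums with variance at most
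\begin{equation}\label{reduction}
Cn\sum_{|k|<n}|\rho(k)|^{\tau+1}=o(n^2a_n^\tau).
\end{equation}
Hence $W_n=-c_\tau V_n(1)/(\tau!f)+o_\PP(1)$, and $W_n$ is tight by \eqref{strong}.

Fix $z\in\RR$, and let $A$ be the symmetric difference of $\{g\le\xi+zy_n\}$ and $\{g\le\xi\}$. Its Gaussian measure $\pi_n$ is $O(y_n)$. Let $b_j$ be the coefficients of $\one_A$ in the orthonormal Hermite basis, and fix $\delta\in(0,1/\tau)$. Hypercontractivity gives $\sum_jb_j^2\delta^j\le\pi_n^{2/(1+\delta)}$. Therefore
$$
\big|\Cov(\one_A(Y_1),\one_A(Y_{1+k}))\big|\le\delta^{-1}|\rho(k)|\,\pi_n^{2-2\delta}\qquad\text{whenever }|\rho(k)|\le\delta .
$$
At the finitely many other lags the covariance is bounded by $\pi_n$. So
$$
\Var\big(\widehat F_n(\xi+zy_n)-\widehat F_n(\xi)\big)\le C\big(y_n/n+a_ny_n^{2-2\delta}\big)=o(y_n^2),
$$
and $\widehat F_n(\xi+zy_n)-p=fy_n(z-W_n+o_\PP(1))$.

Let $U_n=(\widehat\xi_n-\xi)/y_n$. The event $\{U_n\le z\}$ equals $\{\widehat F_n(\xi+zy_n)\ge p\}$. Thus $\PP(U_n\le z,\,W_n\ge z+\eta)$ and $\PP(U_n>z,\,W_n\le z-\eta)$ tend to $0$ for all $z$ and all $\eta>0$. Letting $z$ run over a finite grid and using tightness, we obtain $U_n-W_n\to0$ in probability.
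\end{proof}

From now on we work with $V_n$, and $\tau$ is any positive integer with $\alpha\tau<1$.

\begin{lemma}\label{lem-mom}
Let $m$ be admissible, $r(t)=m(t)|t|^{-\alpha}$ and $q\alpha<1$. Then $Z=Z_{q,m}$ is well defined. With $r_{ij}=r(x_i-x_j)$,
\begin{align}
\Esp Z(T)^2&=q!\int_{[0,T]^2}r_{12}^q\,dx,\label{m2}\\
\Esp Z(T)^3&=\Big(\frac{q!}{(q/2)!}\Big)^3\int_{[0,T]^3}(r_{12}r_{23}r_{31})^{q/2}\,dx\qquad\text{for even }q,\label{m3}\\
\Esp\prod_{i=1}^4Z(t_i)&=\int_{\prod_i[0,t_i]}P_q(r_{12}r_{34},\,r_{13}r_{24},\,r_{14}r_{23})\,dx,\label{m4}
\end{align}
where $P_q(u,v,w)=\sum_{i+j+k=q}(q!)^4(i!\,j!\,k!)^{-2}u^iv^jw^k$. For even $q$, the kernel $r(x-y)^{q/2}$ defines a nonnegative Hilbert--Schmidt operator on $L^2[0,T]$.
\end{lemma}

\begin{proof}
The stationary process $\Phi_\delta(t)=\int e^{itx-\delta x^2/2}\,W_m(dx)$ has as covariance $r_\delta$, the convolution of $r$ with a Gaussian density. As $\delta\to0$, $r_\delta\to r$ in $L^q_{\rm loc}$. Monotone convergence gives
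$$
\int|D_T(x_1+\dots+x_q)|^2\,dG_m^{\otimes q}=\lim_{\delta\to0}\int_{[0,T]^2}r_\delta(x-y)^q\,dx\,dy=\int_{[0,T]^2}r_{12}^q\,dx<\infty .
$$
So $Z(T)$ exists and is the limit of the integrated Wick powers $\int_0^T{:}\Phi_\delta(t)^q{:}\,dt$ in $L^2$. By hypercontractivity all moments converge. The diagram formula gives \eqref{m2}--\eqref{m4} for the Wick powers, with $r_\delta$ in place of $r$.

The right-hand sides converge too. In \eqref{m3} this is because the nonnegative operators with kernels $r_\delta(x-y)^{q/2}$ converge in Hilbert--Schmidt norm. In \eqref{m4} it is because each of the three arguments of $P_q$ converges in $L^q_{\rm loc}(\RR^4)$.
\end{proof}

Define measures on $[-n\pi,n\pi]$ by $G_n^+(A)=\mu(A/n)/a_n$ and $G_n^-(A)=\mu(\pi+A/n)/a_n$.

\begin{lemma}\label{lem-spec}
Along a subsequence with sign profiles, $m^\pm$ are admissible and $G_n^\pm\to G_{m^\pm}$ vaguely. If $\alpha<1/2$, then $m^+=0$ or $m^-=0$, and
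\begin{equation}\label{nopeak}
\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_I\ \mu(I)/a_n=0,
\end{equation}
where the supremum is over arcs of length $1/n$ at distance at least $M/n$ from $\{0,\pi\}$.
\end{lemma}

\begin{proof}
By \eqref{fejer} and \eqref{strong}, $\int|D_{n,1}(\lambda-\lambda_0)|^2\mu(d\lambda)\le Ca_n$ for every $\lambda_0$. So the $G_n^+$-measures of unit intervals are uniformly bounded.

Let $\phi$ be a Schwartz function such that $\widehat\phi(x)=\int\phi(t)e^{itx}dt$ has compact support. For large $n$, Poisson's formula gives the equality in
$$
\int\widehat\phi\,dG_n^+=\frac1{na_n}\sum_k\phi(k/n)\rho(k)\longrightarrow\int\phi(t)\,m^+(t)|t|^{-\alpha}\,dt .
$$
The limit follows from the weak convergence of $r_n$ and the bound $|\rho(k)|\le Ca_n$ for $|k|\ge n$. Every vague limit point of $G_n^+$ is thus a tempered measure with Fourier transform $m^+(t)|t|^{-\alpha}$. This proves the first assertion for $m^+$, and the twist gives it for $m^-$.

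Now let $\alpha<1/2$. The Fourier coefficients of $\mu*\mu$ are $\rho(k)^2$, so
$$
a_n^{-2}\,\mu*\mu\big([\lambda-\tfrac2n,\lambda+\tfrac2n]\big)\le\frac4n\sum_k\Big(1-\frac{|k|}n\Big)_+r_n(k/n)^2\,e^{-ik\lambda}.
$$
By \eqref{strong}, replacing $r_n^2$ by a fixed smooth approximation of $|t|^{-2\alpha}$ changes the right-hand side by an arbitrarily small amount for large $n$, uniformly in $\lambda$. After this replacement, summation by parts bounds it by $C/(n\|\lambda\|)$. Hence
\begin{equation}\label{square}
\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\|\lambda\|\ge M/n}a_n^{-2}\,\mu*\mu\big([\lambda-\tfrac2n,\lambda+\tfrac2n]\big)=0 .
\end{equation}
Since $\mu(I)^2\le\mu*\mu(I+I)$, this proves \eqref{nopeak}. For $J=(-A,A)$ it also gives
$$
G_n^+(J)\,G_n^-(J)\le a_n^{-2}\,\mu*\mu(\pi+2J/n)\longrightarrow0 .
$$
So $G_{m^+}(J)\,G_{m^-}(J)=0$ for every $A$, and one of the two measures is zero.
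\end{proof}

The next lemma is the key step. For $q\ge2$ and $t>0$, define a positive measure on $\TT^q$ by
$$
\nu_{n,t}^{(q)}(d\lambda)=a_n^{-q}\,|D_{n,t}(\lambda_1+\dots+\lambda_q)|^2\,\mu(d\lambda_1)\cdots\mu(d\lambda_q).
$$
Let $E^+_{n,M}=\{\max_j\|\lambda_j\|\le M/n\}$ and $E^-_{n,M}=\{\max_j\|\lambda_j-\pi\|\le M/n\}$.

\begin{lemma}\label{lem-key}
Let $q\ge2$, $q\alpha<1$ and $t>0$. Then
\begin{equation}\label{pair}
\lim_{M\to\infty}\limsup_{n\to\infty}\ \nu^{(q)}_{n,t}\big(\|\lambda_1+\lambda_2\|>M/n\big)=0 .
\end{equation}
If $q\ge3$, then also
\begin{equation}\label{poles}
\lim_{M\to\infty}\limsup_{n\to\infty}\ \nu^{(q)}_{n,t}\big(\TT^q\setminus(E^+_{n,M}\cup E^-_{n,M})\big)=0 .
\end{equation}
\end{lemma}

\begin{proof}
For an integer $j$, \eqref{fejer} gives
$$
\int\big(1-e^{ij(\lambda_1+\lambda_2)}\big)\,d\nu^{(q)}_{n,t}
=\frac1{n^2a_n^q}\sum_k(\lfloor nt\rfloor-|k|)_+\big(\rho(k)^2-\rho(k+j)^2\big)\rho(k)^{q-2}.
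$$
By H\"older's inequality and \eqref{strong}, the modulus of this expression is at most
$$
C\,\|r_n^2-r_n^2(\cdot+j/n)\|_{L^{q/2}[-t,t]} .
$$
The signs do not appear in this bound, and $r_n^2$ converges in $L^{q/2}_{\rm loc}$. So, uniformly in $1\le j\le N:=\lfloor\delta n\rfloor$, it is at most $\omega(\delta)+o(1)$, where $\omega(\delta)\to0$ as $\delta\to0$.

Average over $j$ and take real parts. The function $1-\operatorname{Re}N^{-1}\sum_{j=1}^Ne^{ijx}$ is nonnegative, and it is at least $1/2$ when $\|x\|\ge2\pi/N$. Thus
$$
\nu^{(q)}_{n,t}\big(\|\lambda_1+\lambda_2\|\ge2\pi/N\big)\le2\omega(\delta)+o(1),
$$
which proves \eqref{pair}.

The measure is invariant under permutations, so \eqref{pair} holds for every pair of coordinates. Let $q\ge3$, and suppose that $\|\lambda_i+\lambda_j\|\le M/n$ for all $i\ne j$. The identity
$$
2\lambda_1=(\lambda_1+\lambda_2)+(\lambda_1+\lambda_3)-(\lambda_2+\lambda_3)
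$$
shows that $\lambda_1$ is within $3M/(2n)$ of $0$ or of $\pi$. All the other coordinates are then within $5M/(2n)$ of the same point. This proves \eqref{poles}.
\end{proof}

\subsection{Proof of Theorem~\ref{profiles}}

All limits are taken along the given subsequence. Admissibility and (a) are part of Lemma~\ref{lem-spec}. We shall use the bound
\begin{equation}\label{trivial}
\nu^{(q)}_{n,t}(E^\pm_{n,M})\le t^2\,G_n^\pm([-M,M])^q,
\end{equation}
whose right-hand side tends to $0$ when $m^\pm=0$.

\medskip\noindent\textbf{Assertion (b).}
After a twist we may suppose that $m^+\ne0$, and we must show that $|m^+|=1$. Let $A$ be any number large enough that $G_{m^+}((-A,A))>0$, and let $t=1/A$. For large $n$ the set
$$
\big\{\|\lambda_3\|<A/n,\ \ \|\lambda_1+\lambda_2\|\le A/n,\ \ \|\lambda_1\|>M/n\big\}\subset\TT^3
$$
is disjoint from $E^+_{n,M}\cup E^-_{n,M}$, and $|D_{n,t}(\lambda_1+\lambda_2+\lambda_3)|\ge t/2$ on it. Since $\liminf G_n^+((-A,A))>0$, \eqref{poles} with $q=3$ gives
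$$
\lim_{M\to\infty}\limsup_{n\to\infty}\ a_n^{-2}\mu^{\otimes2}\big(\|\lambda_1+\lambda_2\|\le A/n,\ \|\lambda_1\|>M/n\big)=0 .
$$
This holds for all large $A$. Together with \eqref{pair} for $q=2$, it shows that the $\nu^{(2)}_{n,T}$-measure of the complement of $E^+_{n,M}$ tends to $0$ as $n\to\infty$ and then $M\to\infty$, for each $T>0$.

By vague convergence and \eqref{m2}, the total mass of $\nu^{(2)}_{n,T}$ therefore tends to
$$
\int|D_T(x_1+x_2)|^2\,dG_{m^+}^{\otimes2}=\int_{[0,T]^2}m^+(x-y)^2\,|x-y|^{-2\alpha}\,dx\,dy .
$$
By \eqref{fejer} and \eqref{strong}, it also tends to $\int_{[0,T]^2}|x-y|^{-2\alpha}dx\,dy$. Hence $|m^+|=1$.

\medskip\noindent\textbf{Assertion (c).}
In view of (b), we need only exclude $m^+=m^-=0$. In that case \eqref{poles} and \eqref{trivial} with $q=4$ would give $\nu^{(4)}_{n,1}(\TT^4)\to0$. But this mass tends to $\int_{[0,1]^2}|x-y|^{-4\alpha}dx\,dy>0$.

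\medskip
For the convergence of $V_n$ with even $\tau$, we apply the twist if necessary and assume that $m^-=0$. Then $m=m^+$ in every case.

\medskip\noindent\textbf{Convergence for $\tau\ne2$.}
If $\tau=1$, the process $V_n$ is Gaussian, and its covariance converges because $r_n$ converges weakly.

For $\tau\ge3$ we use Lemma 3 of Dobrushin and Major (1979), which reads as follows. Let $G_n\to G$ vaguely, all these measures being even and without atoms. Let Hermitian kernels $k_n$ on $\RR^\tau$ converge locally uniformly to a continuous kernel $k$. Suppose that the integrals of $|k_n|^2$ with respect to $G_n^{\otimes\tau}$ outside $[-M,M]^\tau$ tend to $0$ as $M\to\infty$, uniformly in $n$. Then the corresponding Wiener--It\^o integrals converge in distribution.

By It\^o's formula and a change of variables, $V_n(t)$ has, jointly in $t$, the law of the Wiener--It\^o integral of $D_{n,t}((x_1+\dots+x_\tau)/n)$ with control measure $G_n^+$. By \eqref{poles}, the tail condition holds as soon as $\nu^{(\tau)}_{n,t}(E^-_{n,M})\to0$ for each $M$. For even $\tau$ this follows from \eqref{trivial}. For odd $\tau$, the sum $\lambda_1+\dots+\lambda_\tau$ is close to $\pi$ on $E^-_{n,M}$, so that $|D_{n,t}|\le C/n$ there, while $G_n^-([-M,M])$ is bounded. Applying the cited lemma to linear combinations of these kernels gives $V_n\to Z_{\tau,m}$.

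\medskip\noindent\textbf{Convergence for $\tau=2$.}
We use the usual spectral description of limits in the second chaos; see Nourdin and Poly (2012). Fix real numbers $u_j$, times $t_j$ and an integer $T\ge\max t_j$. On $L^2[0,T]$ let $K_n$ and $K$ be the nonnegative operators with kernels
$$
\rho(\lceil nx\rceil-\lceil ny\rceil)/a_n\qquad\text{and}\qquad m(x-y)|x-y|^{-\alpha}.
$$
We first show that $K_n\to K$ in operator norm.

Write $\mu=\mu'+\mu''$, where $\mu'$ is the restriction to $\{\|\lambda\|\le M/n\}$, and split $K_n=K_n'+K_n''$ accordingly. For fixed $M$, the kernel of $K_n'$ converges uniformly, by Lemma~\ref{lem-spec}. Partition $\TT$ into $7n$ equal arcs $I$. Any $P(\lambda)=\sum_{k=1}^{nT}b_ke^{ik\lambda}$ satisfies the large sieve inequality
$$
\sum_I\sup_I|P|^2\le C\int_\TT\big(n|P|^2+|PP'|\big)\,d\lambda\le Cn\sum_k|b_k|^2 ,
$$
where $C$ depends on $T$. Hence $\|K_n''\|\le C\max_I\mu''(I)/a_n$. This tends to $0$ as $n\to\infty$ and then $M\to\infty$, by \eqref{nopeak} and because $G_n^-\to0$. So $K_n$ is a Cauchy sequence in operator norm. Its limit is $K$, since $r_n$ converges weakly.

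Let $\phi_n$ and $\phi$ be the operators of multiplication by $\sum_ju_j\one_{[0,\lfloor nt_j\rfloor/n]}$ and $\sum_ju_j\one_{[0,t_j]}$. For $\ell\ge2$, the cumulant of order $\ell$ of $\sum_ju_jV_n(t_j)$ is
$$
2^{\ell-1}(\ell-1)!\,\tr A_n^\ell,\qquad A_n=K_n^{1/2}\phi_nK_n^{1/2}.
$$
By the approximation used in Lemma~\ref{lem-mom}, the cumulants of $\sum_ju_jZ_{2,m}(t_j)$ are given by the same formula with $A=K^{1/2}\phi K^{1/2}$. As $K$ is compact, $A_n\to A$ in operator norm. By \eqref{strong},
$$
\tr A_n^2\longrightarrow\int_{[0,T]^2}\phi(x)\phi(y)|x-y|^{-2\alpha}\,dx\,dy .
$$
Convergence in norm with bounded Hilbert--Schmidt norms implies that $\tr A_n^\ell\to\tr A^\ell$ for $\ell\ge3$, and that $\lim\tr A_n^2\ge\tr A^2$. The last inequality shows that the covariance given for $B_m$ is nonnegative definite. All cumulants thus converge to those of $\sum_ju_j(Z_{2,m}+B_m)(t_j)$. This variable has a finite exponential moment, so convergence in distribution follows. \qed

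\subsection{Proof of Theorem~\ref{main}}

Along a subsequence with sign profiles, $\theta_{\lfloor nT\rfloor}$ tends to the mean of $m$ over $[0,T]$ if $\tau$ is odd, and over $[0,2T]$ if $\tau$ is even. So $\theta_n\to\theta$ if and only if $m\equiv\theta$ for every such subsequence. An admissible constant is nonnegative, and $Z_{\tau,\theta}$ has the law of $\theta^{\tau/2}Z_\tau$. Theorem~\ref{profiles} therefore gives the sufficiency and the form of the limit in (i), the whole of (ii), and the sufficiency in (iii).

For the converse statements, suppose that $V_n(1)$ converges in distribution to $\zeta$. Put $H=1-\alpha\tau/2$. Take any subsequence with sign profiles, let $X$ be the limit given by Theorem~\ref{profiles}, and let $r(t)=m(t)|t|^{-\alpha}$. By regular variation,
\begin{equation}\label{scale}
X(T)\text{ has the law of }T^H\zeta\qquad\text{for every }T>0 .
\end{equation}
We must show that $m$ is a constant which does not depend on the subsequence, and that this constant is $1$ when $\zeta$ has the law of $Z_\tau(1)$.

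\medskip\noindent\textbf{Case 1: $\tau$ odd.}
By \eqref{m2} and \eqref{scale},
$$
2\,\tau!\int_0^T(T-u)\,m(u)^\tau u^{-\alpha\tau}du=T^{2-\alpha\tau}\,\Esp\zeta^2 .
$$
Differentiating twice gives $m^\tau\equiv\Esp\zeta^2/\Esp Z_\tau(1)^2$, as required.

\medskip\noindent\textbf{Case 2: $\tau\equiv2\pmod4$.}
Let $b=r^{\tau/2}$, and let $K_T$ be the operator on $L^2[0,T]$ with kernel $b(x-y)$. Put $\gamma_0(u)=b(u)$ and, for $j\ge1$,
$$
\gamma_j(u)=\int_{[0,u]^j}b(x_1)\,b(x_2-x_1)\cdots b(u-x_j)\,dx .
$$
In the cyclic integral for $\tr K_T^\ell$, cut the cycle at its smallest and its largest variable, and call their difference $u$. This gives a trace identity of the kind used by Kac (1954):
\begin{equation}\label{kac}
\tr K_T^\ell=\ell\int_0^T(T-u)\sum_{i+j=\ell-2}\gamma_i(u)\gamma_j(u)\,du,\qquad\ell\ge3 .
\end{equation}
By \eqref{m3} and \eqref{scale}, $\tr K_T^3=c\,T^{3H}\Esp\zeta^3$. If $\Esp\zeta^3=0$, then $K_T=0$ because $K_T$ is nonnegative, and so $m\equiv0$ for every subsequence.

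Suppose that $\Esp\zeta^3>0$. Then \eqref{kac} gives $b(u)\gamma_1(u)=c\,u^{3H-2}$ almost everywhere, with $c>0$. The function $\gamma_1$ is continuous, as the convolution of two functions in $L^2_{\rm loc}[0,\infty)$. It has no zero in $(0,\infty)$, because $b$ is locally bounded there. So $b$ has a version that is continuous and of constant sign on $(0,\infty)$. As $\tau/2$ is odd, the same holds for $m$, and the sign is positive by admissibility. If $\tau\ge6$ we know that $|m|=1$, and so $m\equiv1$.

There remains $\tau=2$. The Gaussian part does not contribute to cumulants of order $\ell\ge3$, so \eqref{scale} shows that $\tr K_T^\ell$ is proportional to $T^{\ell(1-\alpha)}$ for all these $\ell$. Let
$$
\widetilde\gamma_j(u)=u^{1-(j+1)(1-\alpha)}\gamma_j(u).
$$
This is the value of $\gamma_j(1)$ for the profile $m(u\,\cdot)$. It is continuous in $u$, and $\widetilde\gamma_0(u)=m(u)$. By \eqref{kac}, for each $\ell\ge3$ the sum $\sum_{i+j=\ell-2}\widetilde\gamma_i(u)\widetilde\gamma_j(u)$ equals a constant $d_\ell$ for all $u>0$, and $d_3>0$. Thus
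\begin{equation}\label{squareid}
\Big(\sum_{j\ge0}\widetilde\gamma_j(u)z^j\Big)^2=m(u)^2+\Psi(z),\qquad \Psi(z)=\sum_{\ell\ge3}d_\ell z^{\ell-2}.
\end{equation}
The series in parentheses equals $m(u)+z\langle v,(I-z\widetilde K)^{-1}v(1-\cdot)\rangle$. Here $v(x)=m(ux)|x|^{-\alpha}$, and $\widetilde K$ is the compact operator on $L^2[0,1]$ with kernel $v(x-y)$. The series therefore extends to a meromorphic function on $\mathbb C$, and so does $\Psi$, which is not constant and does not depend on $u$.

By \eqref{squareid}, $\Psi+m(u)^2$ has no simple zero. So $-m(u)^2$ is either a critical value of $\Psi$ or a value that $\Psi$ omits. There are countably many critical values, and at most two omitted values by Picard's theorem. The continuous function $m$ thus takes countably many values, and is constant. Its value is determined by $m^3=\Esp\zeta^3/\Esp Z_2(1)^3$.

\medskip\noindent\textbf{Case 3: $4$ divides $\tau$.}
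Here $\alpha<1/4$, so $|m|=1$. Write $m_{ij}=m(x_i-x_j)$ and
$$
S_m=\{x\in\RR^4:\ m_{12}m_{34}=m_{13}m_{24}=m_{14}m_{23}\}.
$$
We claim that two admissible functions $m$ and $m'$ of modulus $1$ coincide if $S_m=S_{m'}$ up to a null set.

Put $x_4=x_3+s$. By Fubini's theorem there is a sequence $s_j\to0$ along which the sections of the two sets agree almost everywhere, and along which $m(s_j)=\sigma$ and $m'(s_j)=\sigma'$ are constant. Translation is continuous in $L^1_{\rm loc}$, so the indicators of the sections converge in $L^1_{\rm loc}(\RR^3)$ to those of $\{m_{12}m_{13}m_{23}=\sigma\}$ and $\{m'_{12}m'_{13}m'_{23}=\sigma'\}$. These two sets are therefore equal. Hence $\chi=\sigma\sigma'mm'$ satisfies $\chi(x+y)=\chi(x)\chi(y)$ almost everywhere. Integrating in $y$ against a test function shows that $\chi$ has a continuous version, which must be constant. So $m'=\pm m$. A nonzero function and its opposite cannot both be admissible, and the claim follows.

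For nonzero $u,v,w$ we have $P_\tau(u,v,w)\le P_\tau(|u|,|v|,|w|)$, with equality exactly when $u,v,w$ have the same sign. Indeed $\tau$ is even, all the coefficients are positive, and the monomials $u^{\tau-1}v$ and $u^{\tau-1}w$ occur. So the integrand in \eqref{m4} is at most its value for the profile $1$, and $S_m$ is the set where equality holds.

If $\zeta$ has the law of $Z_\tau(1)$, comparison of fourth moments in \eqref{scale} shows that $S_m$ has full measure. The claim with $m'\equiv1$ gives $m\equiv1$.

Suppose instead that the whole process $V_n$ converges. For a positive integer $j$ we have $V_n(jt)=j(a_{jn}/a_n)^{\tau/2}V_{jn}(t)$. So $X=Z_{\tau,m}$ has the law of $j^{-H}X(j\,\cdot)$, which is that of $Z_{\tau,m(j\,\cdot)}$. The law of the process determines the integrand in \eqref{m4}, and hence $S_m$. By the claim, $m(j\,\cdot)=m$. Thus $m$ is invariant under all positive rational dilations, and under all dilations by their continuity in $L^1_{\rm loc}$. It is constant, and so $m\equiv1$. \qed

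\subsection{Proof of Corollary~\ref{observed}}

If $h_j$ are the Hermite coefficients of $h$, the covariance at lag $k$ is $\sum_{j\ge\tau}h_j^2\rho(k)^j/j!$. It tends to $0$, so $\limsup\rho(k)\le0$.

Suppose that $\rho(k)\le-c$ for infinitely many $k$. Take $N$ such lags, so far apart that the corresponding variables $Y_{1+k}$ have pairwise correlations at most $1/N$. Their average has variance at most $2/N$, and its covariance with $Y_1$ is at most $-c$. For large $N$ this contradicts the Cauchy--Schwarz inequality.

Hence $\rho(k)\to0$, and the covariance is equivalent to $h_\tau^2\rho(k)^\tau/\tau!$. So \eqref{hyp} holds with $\alpha=D/\tau$, and $\Var S_n\sim Cn^2a_n^\tau$. By \eqref{reduction}, the normalized process differs from a fixed nonzero multiple of $V_n$ by $o_\PP(1)$. Theorem~\ref{main} was proved for $V_n$, and it gives the result. \qed

\subsection{Proof of Theorem~\ref{examples}}

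\textbf{Assertion (a).}
Let $\rho_0(k)=(1+|k|)^{-\alpha}$. Its second differences $d_N$ are at least $cN^{-\alpha-2}$, and $\rho_0(k)=\sum_{N\ge1}d_N(N-|k|)_+$. So $\rho_0$ is the sequence of Fourier coefficients of
$$
f_0(\lambda)=\sum_{N\ge1}d_N\Big|\sum_{k=1}^Ne^{ik\lambda}\Big|^2\ \ge\ c\sum_{N\le\pi/\|\lambda\|}N^{-\alpha}\ \ge\ c\,\|\lambda\|^{\alpha-1}.
$$
Fix $\eta\in(0,1)$ and let $N_j=j!$. For each $j$ with $\eta N_j\ge1$, reverse the sign of $\rho_0(k)$ for $N_j\le|k|\le(1+\eta)N_j$. Call the resulting sequence $\rho$. By summation by parts, the $j$th reversal changes $f_0(\lambda)$ by at most
$$
CN_j^{-\alpha}\min\big(\eta N_j,\|\lambda\|^{-1}\big)=C\eta^\alpha\|\lambda\|^{\alpha-1}\min\big(x_j^{1-\alpha},x_j^{-\alpha}\big),\qquad x_j=\eta N_j\|\lambda\| .
$$
Since $x_{j+1}\ge2x_j$, the sum over $j$ is at most $C\eta^\alpha\|\lambda\|^{\alpha-1}$, with $C$ independent of $\eta$. For small $\eta$ the modified function is nonnegative, so $\rho$ is a correlation function.

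The subsequence $n=\lfloor(N_jN_{j+1})^{1/2}\rfloor$ has sign profiles $m^+\equiv1$ and $m^-\equiv0$. By Theorem~\ref{profiles}, the only possible limit of $Q_n(1)$ is therefore $Z_\tau(1)$. But $\liminf\theta_n<1$, as the subsequence $n=2N_j$ shows. Theorem~\ref{main}(iii) excludes this limit.

\medskip\noindent\textbf{Random rounding.}
Both remaining constructions use the following fact. Let $\rho_0$ be positive definite on $\ZZ^d$, with $\rho_0(k)=u_k|k|^{-\alpha}$ and $u_k=u_{-k}\in[-1,1]$ for $k\ne0$. Suppose that, for some $\beta>0$,
\begin{equation}\label{round}
\sum_{N\le|k|<2N}(1-u_k^2)\,|k|^{-2\alpha}\le CN^{-\beta}.
\end{equation}
Choose signs $\eps_k=\eps_{-k}$ with means $u_k$, independently for distinct pairs $\{k,-k\}$. Then almost surely there is a continuous real function $e$ on $\TT^d$, with mean zero, whose Fourier coefficients are $(\eps_k-u_k)|k|^{-\alpha}$.

To see this, fix $0<\delta<\min(\beta/2,\alpha)$, and consider the block of the Fourier series with $N\le|k|<2N$. By Bernstein's inequality, its modulus at a given point exceeds $N^{-\delta}$ with probability at most $2\exp(-cN^{c})$. Its gradient is $O(N^{d+1})$, so a net of polynomial size controls its supremum. By the Borel--Cantelli lemma, the supremum is $O(N^{-\delta})$ along dyadic $N$, and the blocks are uniformly summable.

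Since $e+\|e\|_\infty\ge0$, the function equal to $\eps_k|k|^{-\alpha}$ at $k\ne0$ and to $\rho_0(0)+\|e\|_\infty$ at $0$ is positive definite. Dividing by its value at $0$ gives a correlation function with $\rho(k)=c\,\eps_k|k|^{-\alpha}$ for $k\ne0$.

\medskip\noindent\textbf{Assertion (b).}
Take $d=1$ and $\rho_0(k)=\theta(1+|k|)^{-\alpha}$. Then \eqref{round} holds with $\beta=2\alpha-1$, and $u_k\to\theta$. The strong law of large numbers completes the proof.

\medskip\noindent\textbf{Assertion (c).}
Let $\kappa=3(\alpha-1)>1$. Let $\Xi$ be the product of a standard Cauchy variable and an independent Gamma variable with shape $\kappa$ and scale $1$. Its characteristic function is $(1+|t|)^{-\kappa}$, and $\PP(|\Xi|\ge x)\le C/x$. For $R>0$ put
$$
u(R)=\Esp\,\sign\sin\big(R+R^{-1/3}\Xi\big)\in[-1,1].
$$
The Fourier series of $\sign\sin$ has uniformly bounded partial sums, and it gives, for $x\in\RR^3$,
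$$
\rho_0(x):=|x|^{-\alpha}u(|x|)=\frac4\pi\sum_{j\ge1\text{ odd}}\frac{\sin j|x|}{j|x|}\,\big(j+|x|^{1/3}\big)^{-\kappa}.
$$
In each term, the first factor is the characteristic function of the uniform law on a sphere of $\RR^3$. The second is a positive mixture of the stable characteristic functions $\exp(-s|x|^{1/3})$. The series converges uniformly, also at $0$, because $\kappa>1$. So $\rho_0$ is positive definite on $\RR^3$, and hence on $\ZZ^3$.

We check \eqref{round}. If $d(R)$ is the distance from $R$ to $\pi\ZZ$, then
\begin{equation}\label{near}
|u(R)-\sign\sin R|\le C\min\big(1,\ R^{-1/3}/d(R)\big).
\end{equation}
By the divisor bound, an integer $\ell\le4N^2$ has $O(N^{1+\delta})$ representations as a sum of three squares, for each $\delta>0$. The numbers $\sqrt\ell$ in $[N,2N)$ are separated by at least $1/(4N)$. So the sum over them of the right-hand side of \eqref{near} is $O(N^{5/3}\log N)$. The left-hand side of \eqref{round} is thus $O(N^{8/3-2\alpha+2\delta})$, and \eqref{round} holds because $\alpha>4/3$. Random rounding now provides the field.

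Let $\Sigma_n$ be its covariance matrix on $\{1,\dots,n\}^3$. Since $2\alpha<3$, we have $\tr\Sigma_n^2\sim Cn^{6-2\alpha}$. The operator norm satisfies
$$
\|\Sigma_n\|\le C+C\sup_\lambda\Big|\sum_{k\in[-n,n]^3\setminus\{0\}}|k|^{-\alpha}u(|k|)\,e^{ik\cdot\lambda}\Big| ,
$$
and we show that this is $o(n^{3-\alpha})$.

The points with $k_2^2+k_3^2<\delta n^2$ carry a fraction of the total weight $\sum|k|^{-\alpha}$ that is small with $\delta$. At the other points, the second derivative of $|k|$ in $k_1$ is of exact order $1/n$. Van der Corput's second derivative test bounds the partial sums of $e^{i(j|k|+k\cdot\lambda)}$ in $k_1$ by $O(\sqrt n)$, for each fixed integer $j\ne0$. Summation by parts then gives
$$
\sup_\lambda\Big|\sum_{k\in[-n,n]^3\setminus\{0\}}|k|^{-\alpha}e^{i(j|k|+k\cdot\lambda)}\Big|=o(n^{3-\alpha}).
$$
Taking $\lambda=0$, Weyl's criterion shows that $|k|$ is equidistributed modulo $2\pi$ for these weights. By \eqref{near}, we may therefore replace $u(|k|)$ by a trigonometric polynomial in $|k|$ without constant term, with an error that is an arbitrarily small fraction of $n^{3-\alpha}$. The last display now proves the claim.

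The sum $\sum_kH_2(Y_k)$ over the cube has the law of $\sum_i\sigma_i(\zeta_i^2-1)$, where the $\sigma_i$ are the eigenvalues of $\Sigma_n$ and the $\zeta_i$ are independent standard normal variables. We have shown that $\max_i\sigma_i^2=o(\sum_i\sigma_i^2)$. By Lindeberg's theorem, $n^{\alpha-3}\sum_kH_2(Y_k)$ has a nondegenerate normal limit.

For $g(t)=|t|$, Assumption G holds and $\tau=2$. The proof of Lemma~\ref{lem-bah} applies to the cube with $y_n=n^{-\alpha}$. Its two variance bounds become $Cn^3\sum_{|k|\le2n}|\rho(k)|^3=o(n^{6-2\alpha})$ and $C(y_n/n^3+n^{-\alpha}y_n^{2-2\delta})=o(y_n^2)$. Hence $n^\alpha(\widehat\xi_n-\xi)$ also has a nondegenerate normal limit. \qed

\end{document}
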